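\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the Length of Closed Forms for the\\ Scaled Largest Eigenvalue Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scaled largest eigenvalue of a $K\times K$ white complex Wishart matrix has a piecewise polynomial distribution, whose known expressions lengthen with the number $N$ of samples. For fixed $K\geq2$ we determine when this growth can be avoided. We allow arithmetic, composition, implicit functions, Meijer G-functions and solutions of second order linear differential equations with rational coefficients. Parameters may depend arbitrarily on $N$, and a special function costs the size of its differential equation. The density has exact formulas of bounded length if and only if $K\leq3$, and the distribution function if and only if $K=2$. In general, the least differential rank of special functions that gives bounded length is $K-1$ for the density and $K$ for the distribution function. Below that rank the length tends to infinity, and it is $\Omega(\sqrt{\log N/\log\log N})$ for almost all $N$.
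\end{abstract}

\section{Introduction}\label{sec:intro}

The Scaled Largest Eigenvalue (SLE) of a Wishart matrix is its largest eigenvalue divided by its average eigenvalue. It is used to test for interaction in two-way tables~\cite{Johnson} and to detect a single source in noise of unknown power~\cite{Besson,Bianchi}. Wei, Tirkkonen, Dharmawansa and McKay~\cite{Wei} expressed its Probability Density Function (PDF) and Cumulative Distribution Function (CDF) as finite sums, and derived formulas for the coefficients when the dimension $K$ is at most four. In spectrum sensing $K$ is small and the sample size $N$ is large, and the sums become longer as $N$ increases. The unscaled largest eigenvalue has no such difficulty, since its CDF is a $K\times K$ determinant of incomplete gamma functions for every $N$~\cite{Khatri}. One may therefore hope to collapse the sums of~\cite{Wei} into a fixed number of standard special functions. We find exactly when this is possible. In particular, no bounded combination of Meijer G-functions of bounded order gives the PDF for four antennas, or the CDF for three.

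Section~\ref{sec:def} defines the length of a formula, reviews earlier work and states the results. Section~\ref{sec:main} contains the proofs. Examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes.

\section{Definitions, Prior Results and Contributions}\label{sec:def}

Let $\mathbf X$ be a $K\times N$ matrix of independent standard complex Gaussian entries, with $2\leq K\leq N$. If $\lambda_1$ is the largest eigenvalue of $\mathbf R=\mathbf X\mathbf X^\dag$, the SLE is $X=K\lambda_1/\tr\mathbf R$. Its PDF $f_X$ and CDF $F_X$ are polynomials on each interval
\[
I_m=\big(K/(m+1),\,K/m\big),\qquad 1\leq m\leq K-1 .
\]

A \emph{special function of rank $r$} is the first component $y_1$ of a local analytic solution of a system
\begin{equation}\label{eq:special}
dy=Ay,\qquad A=\frac1{q(z)}\sum_{l=1}^{d}A_l(z)\,dz_l,\qquad dA=A\wedge A,
\end{equation}
near a point $z\in\C^d$ with $q(z)\neq0$. Here $q$ is a polynomial and the $A_l$ are $r\times r$ polynomial matrices. If the degrees are at most $\delta\geq1$, the \emph{cost} of the function is the number $(dr^2+1)\binom{d+\delta}{d}$ of coefficients. Powers and exponentials have rank one. Bessel, Heun, incomplete gamma and incomplete beta functions have rank two. Away from their singular loci, the Marcum Q-function and the four Appell functions have rank at most four.

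A function is \emph{hypergeometric} if it solves an equation of positive order
\begin{equation}\label{eq:hyp}
\big(P(\vartheta)-zQ(\vartheta)\big)y=0,\qquad \vartheta=z\,d/dz,
\end{equation}
with complex polynomials $P,Q$. This includes every ${}_pF_q$ and every Meijer G-function. Its cost is that of the companion system for $(y,\vartheta y,\dots)$. Let $\mathcal C_r$ consist of the special functions of rank at most $r$ and, when $r\geq2$, of the hypergeometric functions of \emph{all} orders.

A \emph{formula over $\mathcal C_r$} is a list of $t$ equations in the variable $\phi_0$ and unknowns $\phi_1,\dots,\phi_t$, each of one of the forms
\[
\phi_a=\text{constant},\qquad \phi_a=\phi_b+\phi_c,\qquad \phi_a=\phi_b\phi_c,\qquad \phi_a=y_1(\phi_{b_1},\dots,\phi_{b_d}),\quad y_1\in\mathcal C_r .
\]
It \emph{represents} a function $G$ if, on some disc, it has an analytic solution with $\phi_t=G(\phi_0)$ and with invertible Jacobian in the unknowns. Its \emph{length} is $t$ plus the costs of its special functions. Ordinary nested expressions are formulas, and quotients, roots, logarithms and inverse functions are obtained by solving for an unknown. Constants and parameters are arbitrary complex numbers, chosen afresh for each $N$. Thus $x^N$ and the Jacobi polynomials of degree $N$ have bounded length over $\mathcal C_2$.

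Exact results on the SLE go back to~\cite{Johnson,Davis72}. The expression of~\cite{Wei} reads, for $x\in I_m$,
\begin{equation}\label{eq:wei}
f_X(x)=\frac{(KN-1)!}{K^{KN-1}}\sum_{i=1}^{m}\ \sum_{j=N-K}^{(N+K)i-2i^2}c_{i,j}\,\frac{x^j(K-ix)^{KN-j-2}}{(KN-j-2)!},
\end{equation}
where $c_{i,j}$ is the coefficient of $x^je^{-ix}$ in the PDF of $\lambda_1$. Another exact treatment is~\cite{Kortun}. Forrester and Kumar~\cite{FK19} gave a recursion for the coefficients for every $K$, and an expression for the CDF of the same form as~\eqref{eq:wei}. For fixed $K$ both have $O(N)$ terms. The CDF is also equivalent to the density of the trace of a Jacobi ensemble~\cite{Vivo}, which satisfies a differential system of size $K+1$~\cite{Davis70,FK22}. We know of no earlier lower bound on the length of exact expressions for the SLE. Differential Galois theory has shown that certain transcendental functions cannot be built from hypergeometric ones~\cite{FJ,DR,FLQ}, but here each individual function is a polynomial.

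To state our results, fix $K$ and $m$. Let $G_N$ be the restriction to $I_m$ of either $F_X$ or $f_X$, and put
\[
n=m\ \text{ for the CDF},\qquad n=m-1\ \text{ for the PDF}.
\]
For $r\geq1$, let $S_r(N)$ be the least length of a formula over $\mathcal C_r$ that represents $G_N$.

\begin{theorem}\label{th:main}
(a) If $r\geq n+1$, then $S_r(N)$ is bounded in $N$.

(b) If $r\leq n$, there is a constant $C=C(K)$ such that
\begin{equation}\label{eq:count}
\#\{N: S_r(N)\leq s\}\leq\exp(Cs^2\log s)\qquad\text{for all } s\geq2 .
\end{equation}
In particular $S_r(N)\to\infty$, and $S_r(N)\geq c\sqrt{\log N/\log\log N}$ outside a set of $N$ of density zero, where $c=c(K)>0$.
\end{theorem}

Taking $r=2$, bounded formulas in the classical functions exist for the PDF precisely on $x>K/3$, and for the CDF precisely on $x>K/2$. Covering the whole support takes rank $K-1$ for the PDF and rank $K$ for the CDF. Exchanging $\phi_0$ and $\phi_t$ turns a formula for a nonconstant function into one for its inverse. The statements on the CDF therefore also hold for the detection threshold as a function of the false alarm probability.

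The theorem also limits closed forms for the coefficients. Call a sequence a \emph{term of degree $b$} if it vanishes outside an interval of integers and, on that interval, the ratio of consecutive values is a rational function of degree at most $b$. The ratios of factorials found in~\cite{Wei} for $K=2$ are terms of bounded degree in $j$.

\begin{corollary}\label{cor:coef}
Fix $K\geq4$ and $b\geq1$. For all sufficiently large $N$, at least one of the sequences $j\mapsto c_{i,j}$, $i=1,2,3$, is not a sum of at most $b$ terms of degree $b$.
\end{corollary}

For sums shaped like~\eqref{eq:wei} we obtain a stronger rate, valid for every $N$.

\begin{theorem}\label{th:sums}
Let $n\geq1$. If $G_N(x)=\sum_{j=1}^{\ell}c_j\prod_{l=1}^{b}(x-a_{jl})^{e_{jl}}$ on a subinterval of $I_m$, with complex $c_j,a_{jl},e_{jl}$, then $\ell\geq c\sqrt N$, where $c=c(K,b)>0$.
\end{theorem}

Theorem~\ref{th:main}(a) is a refinement of the differential systems in~\cite{Davis70,FK22}; the main contribution is part (b). We first show that no formula exists when $N$ is replaced by a transcendental number. Compositions are handled by the method of derivations of Ax~\cite{Ax}, in the form developed for flat connections in~\cite{BCFN}. We then return to integer $N$ by a degree count, an idea from algebraic complexity theory~\cite{Strassen}, using a multiplicity estimate of Gabrielov~\cite{Gabrielov}. Theorem~\ref{th:sums} uses a Wronskian argument in the spirit of~\cite{KKPS}.

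\section{The Length of the SLE Distribution}\label{sec:main}

\subsection{A Triangular System}

Put $\nu=N-K+1$ and $u=K/x$, so that $I_m$ becomes $m<u<m+1$. For $0\leq i<K$ and $0<u<K$ define the incomplete Dirichlet integrals
\[
Y_i(u)=\int_{w\in[0,1]^{K-i},\ \sum w_l\leq u-i}\ \prod_l w_l^{\nu-1}\,dw ,
\]
and let $Y_K=0$. Note that $Y_i(u)=0$ for $u<i$ and, if $i<K$, that $Y_i(u)>0$ for $u>i$.

\begin{proposition}\label{pr:rep}
For noninteger $u$ we have $(u-i)Y_i'=(K-i)(\nu Y_i-Y_{i+1})$. Moreover, with $\kappa=\Gamma(K\nu+1)/\Gamma(\nu)^K$,
\begin{equation}\label{eq:rep}
F_X(K/u)=\kappa u^{-K\nu}\sum_{i=0}^{K-1}p_iY_i,\qquad f_X(K/u)=\kappa u^{-K\nu}\sum_{i=1}^{K-1}\tilde p_iY_i .
\end{equation}
The coefficients $p_i,\tilde p_i\in\Q(u,\nu)$ depend only on $K$, are defined for every $\nu>0$, and satisfy $p_0=1$ and $\tilde p_1\neq0$.
\end{proposition}

\begin{proof}
The eigenvalues of $\mathbf R/\tr\mathbf R$ have density proportional to $\prod_{j<l}(w_j-w_l)^2\prod_l w_l^{\nu-1}$ on the unit simplex. Scaling by $u$ and applying Andr\'eief's identity shows that $F_X(K/u)$ is a constant multiple of $u^{1-KN}\Psi(u)$, where $\Psi$ has Laplace transform
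\[
\det[g_{j+l}(\sigma)]_{j,l=0}^{K-1},\qquad g_l(\sigma)=\int_0^1w^{\nu+l-1}e^{-\sigma w}dw .
\]
Let $B_{i,l}$ be the inverse Laplace transform of $\sigma^{-l}e^{-i\sigma}g_0^{K-i}$. Then $B_{i,1}=Y_i$ and $B_{i,0}=Y_i'$ for $i<K$, and $B_{K,l}=0$ on $u<K$. Integration by parts gives $\sigma g_{l+1}=(\nu+l)g_l-e^{-\sigma}$. Hence $\Psi$ is a combination of the $B_{i,l}$ with $1\leq l\leq K(K-1)$, with coefficients in $\mathbb Z[\nu]$. The only term with $i=0$ has $l=K(K-1)$, and its coefficient $\det[\Gamma(\nu+j+l)/\Gamma(\nu)]$ is positive.

Multiplication by $u-i$ corresponds to $-d/d\sigma-i$, and $g_0'=-g_1$. Therefore, for $i<K$ and $l\geq0$,
\[
(u-i)B_{i,l}=\big(l+(K-i)\nu\big)B_{i,l+1}-(K-i)B_{i+1,l+1}.
\]
The case $l=0$ is the differential equation. Induction upward in $l$ and downward in $i$ writes each $B_{i,l}$, $l\geq1$, as a combination of $Y_i,\dots,Y_{K-1}$ over $\Q(\nu)[u]$. The coefficient of $Y_0$ in $\Psi$ is a positive multiple of $u^{K(K-1)-1}$. This gives the first formula in~\eqref{eq:rep}, the constant being fixed by $F_X=1$ and $Y_0=u^{K\nu}/\kappa$ on $u<1$. Differentiation gives the second, since $(u^{-K\nu}Y_0)'=-Ku^{-K\nu-1}Y_1$. Finally $\tilde p_1\neq0$ because $f_X>0$ on $I_1$.
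\end{proof}

For the CDF put $k=K$. For the PDF put $k=K-1$, lower both $u$ and the index $i$ by one, and drop the tildes. In either case, up to a change of variable and an elementary factor, $G_N$ equals
\begin{equation}\label{eq:W}
W=\sum_{i=0}^np_i(u,\nu)Y_i(u),\qquad p_0\neq0,\quad Y_n\not\equiv0,
\end{equation}
where $n<k$ and
\begin{equation}\label{eq:sys}
(u-i)Y_i'=(k-i)(\nu Y_i-Y_{i+1}),\qquad 0\leq i\leq n,\quad Y_{n+1}=0 .
\end{equation}
Passing between $G_N$ and $W$ changes the length by $O(1)$. The system has rank $n+1$ and bounded cost, which proves Theorem~\ref{th:main}(a). From now on $n\geq1$, and we allow complex $\nu$ and any solution of~\eqref{eq:sys} with $Y_n\not\equiv0$.

\subsection{Two Galois Computations}

We use the following standard facts~\cite[Ch.~1--2]{vdPS}. Let $\Phi$ be a fundamental matrix of a linear system over $\C(z)$, and let $L=\C(z,\Phi)$. The Galois group acts on $L$ by $\Phi\mapsto\Phi g$ and has fixed field $\C(z)$. Subquotients of the system correspond to subquotients of this representation, and their solutions lie in $L$. If $\mathfrak g$ is the Lie algebra of the group, the $\C(z)$-linear derivations of $L$ are exactly the maps $\Phi\mapsto\Phi M$ with $M\in L\otimes\mathfrak g$. Also, in characteristic zero, derivations extend to larger fields, and an element killed by all derivations over a subfield is algebraic over that subfield.

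System~\eqref{eq:sys} has an upper triangular fundamental matrix $\Phi_0$ with diagonal entries $\chi_i=(u-i)^{(k-i)\nu}$. For $i<n$, the ratio $R=(\Phi_0)_{i,i+1}/\chi_{i+1}$ satisfies
\begin{equation}\label{eq:R}
R'+\nu\Big(\frac{k-i-1}{u-i-1}-\frac{k-i}{u-i}\Big)R=-\frac{k-i}{u-i}.
\end{equation}
Write $\mathfrak b$ for the Lie algebra of upper triangular matrices indexed by $0,\dots,n$, and $E_{ij}$ for the matrix units.

\begin{lemma}\label{le:borel}
(a) If $\nu\neq0$, every rational solution of~\eqref{eq:R} has a pole, possibly at infinity, of order $\nu$, $(k-i-1)\nu$ or $-(k-i)\nu$.

(b) If $\nu\notin\Q$, the Galois Lie algebra of~\eqref{eq:sys} is $\mathfrak b$.
\end{lemma}

\begin{proof}
No constant solves~\eqref{eq:R}, so a rational solution has a pole. It can lie only at $\infty$, $i+1$ or $i$, and comparing leading terms gives the three orders in (a).

For $\nu\notin\Q$, no nontrivial monomial in the $\chi_i$ is rational. The Galois group, which is upper triangular, therefore maps onto the diagonal torus. By conjugacy of maximal tori, after multiplying $\Phi_0$ by a constant unipotent triangular matrix we may assume that the group contains this torus. Its Lie algebra is then spanned by matrix units. If $E_{i,i+1}$ were missing, $R$ would be killed by all $\C(u)$-linear derivations and would be algebraic. The average of its conjugates would be a rational solution of~\eqref{eq:R}, contrary to (a). The $E_{i,i+1}$ and the diagonal matrices generate $\mathfrak b$.
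\end{proof}

The next lemma is a form of the classical reducibility theory of hypergeometric equations; compare~\cite[Ch.~3]{Katz}.

\begin{lemma}\label{le:hyp}
The solution space $V$ of~\eqref{eq:hyp} has Galois invariant subspaces $V_1\subseteq V_2$ such that $V_2/V_1$ is irreducible or zero, and the group acts on $V_1$ and on $V/V_2$ through abelian quotients. Each composition factor of $V_1$ and $V/V_2$ is isomorphic to the line spanned by some power $z^a\in L$.
\end{lemma}

\begin{proof}
Let $\mathcal D=\C[z,z^{-1}]\langle\vartheta\rangle$. The module $\mathcal D/\mathcal D(P-zQ)$ has finite length, like every proper quotient of this localized Weyl algebra. Over $\C[\vartheta]$ it is generated by the $z^j$, $j\in\mathbb Z$, which satisfy $P(\vartheta-j)z^j=Q(\vartheta-j-1)z^{j+1}$. Its $\C[\vartheta]$-rank is thus at most one. Since rank is additive, it has a three step filtration whose middle quotient is simple or zero and whose outer quotients are $\C[\vartheta]$-torsion.

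Tensor with $\C(z)$. A simple module stays simple or becomes zero. A finitely generated torsion module is generated by a finite dimensional $\vartheta$-stable space, so it becomes a quotient of a system $\vartheta y=My$ with $M$ constant. That system is solved by powers of $z$ and $\log z$. Its Galois group is abelian and its composition factors are equations $\vartheta y=ay$. Passing to solution spaces proves the lemma.
\end{proof}

\subsection{Transcendental Degrees of Freedom}

\begin{proposition}\label{pr:none}
If $\nu$ is transcendental and $r\leq n$, the function $W$ in~\eqref{eq:W} has no formula over $\mathcal C_r$.
\end{proposition}

\begin{proof}
Suppose it has one, and number its special function equations by $j\geq1$. Let $\Phi_j$ be a fundamental matrix of the $j$th system $dy=A^{(j)}y$, evaluated at the arguments occurring in the formula. The index $j=0$ refers to~\eqref{eq:sys}. On a small disc, let $\mathcal E$ be the field of meromorphic functions generated over $\C$ by $u$, the unknowns $\phi_a$ and the entries of all $\Phi_j$. It is closed under $D=d/du$, because the Jacobian is invertible.

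\emph{Step 1: a Lie algebra attached to the formula.} For a $\C$-linear derivation $\xi$ of $\mathcal E$, let $A^{(j)}(\xi)$ be obtained by replacing each $dz_l$ with $\xi z_l$. Put
\[
\omega_j(\xi)=\Phi_j^{-1}\big(\xi\Phi_j-A^{(j)}(\xi)\Phi_j\big),\qquad \omega=(\omega_0,\omega_1,\dots).
\]
The map $\omega$ is $\mathcal E$-linear and $\omega(D)=0$. The integrability condition in~\eqref{eq:special} gives
\begin{equation}\label{eq:MC}
\omega([\xi,\eta])=\xi\,\omega(\eta)-\eta\,\omega(\xi)+[\omega(\xi),\omega(\eta)].
\end{equation}
Taking $\xi=D$ shows that the image of $\omega$ is stable under $D$. The derivative of a vector in its reduced echelon basis vanishes in all pivot positions, and so is zero. The image therefore equals $\mathcal E\otimes\mathfrak s$, where $\mathfrak s$ is a complex space of tuples of constant matrices. By~\eqref{eq:MC}, $\mathfrak s$ is a Lie algebra.

Suppose system $j$ has a single, nonconstant argument $z$. Subtracting a multiple of $D$ from $\xi$ makes $\xi z=0$ without changing $\omega(\xi)$. The facts quoted above then show that $\mathfrak s$ projects onto the Galois Lie algebra of system $j$. In particular, its zeroth projection is $\mathfrak b$.

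\emph{Step 2: the tuple $(E_{0n},0,0,\dots)$ is not in $\mathfrak s$.} Otherwise it equals $\omega(\xi)$ for some $\xi$ with $\xi u=0$. The equations $\omega_j(\xi)=0$, $j\geq1$, say that $\xi$ obeys the chain rule for every special function in the formula. Applying $\xi$ to the formula and inverting the Jacobian gives $\xi\phi_a=0$ for all $a$, so $\xi W=0$. However, $Y=\Phi_0c$ for a constant vector $c$ with $c_n\neq0$. Hence $\xi Y=\Phi_0E_{0n}c$, and $\xi W=c_np_0\chi_0\neq0$.

We now construct this tuple in $\mathfrak s$, which will be the desired contradiction.

\emph{Step 3: an iterated commutator.} Let $\mathfrak r$ be the solvable radical of $\mathfrak s$, and let $\mathfrak n=[\mathfrak r,\mathfrak r]$. Since $\mathfrak s/\mathfrak r$ is semisimple and $\mathfrak b$ is solvable, $\mathfrak r$ projects onto $\mathfrak b$. Choose $Z_i\in\mathfrak n$ with zeroth component $E_{i-1,i}$, for $1\leq i\leq n$. The zeroth component of
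\[
Z=[Z_1,[Z_2,\dots,Z_n]\cdots]
\]
is $E_{0n}$. By Lie's theorem, $\mathfrak n$ is strictly triangular in a suitable basis of each component. Thus $Z$ vanishes in every component of rank at most $n$. It also vanishes in components with constant arguments, where $\omega_j=0$.

The remaining components are hypergeometric with nonconstant argument, and they occur only if $n\geq2$. Apply Lemma~\ref{le:hyp} to one of them. The algebra $\mathfrak n$ acts as zero on $V_1$ and on $V/V_2$. By Clifford's theorem, $V_2/V_1$ is completely reducible under the identity component of the Galois group, and hence under $\mathfrak s$. The radical acts by scalars on each irreducible summand, so $\mathfrak n$ acts as zero there too. Consequently
\begin{equation}\label{eq:three}
\mathfrak nV\subseteq V_2,\qquad \mathfrak nV_2\subseteq V_1,\qquad \mathfrak nV_1=0 .
\end{equation}
For $n\geq3$ this gives $ZV=0$, and the proof is complete. Only $n=2$ is left; then $k\geq3$.

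\emph{Step 4: characters when $n=2$.} Let $\epsilon_i$ be the $i$th diagonal entry of the zeroth component, and put $\alpha_1=\epsilon_0-\epsilon_1$ and $\alpha_2=\epsilon_1-\epsilon_2$. For each $\mathfrak s$-composition factor $U$ of a remaining component put $\mu_U=\tr_U/\dim U$. These linear forms vanish on $[\mathfrak s,\mathfrak s]$, so they are determined by their restrictions to $\mathfrak r$. Also, $\mathfrak r$ acts on $U$ by the scalar $\mu_U$.

Choose $H\in\mathfrak r$ at which none of the finitely many nonzero forms $\mu_U-\mu_{U'}-\alpha_i$ vanishes. Replace $Z_i$ by its component in the generalized eigenspace of $\operatorname{ad}H$ on $\mathfrak n$ for the eigenvalue $\alpha_i(H)$. Its zeroth component changes only by a multiple of $E_{02}$, so that of $Z=[Z_1,Z_2]$ is still $E_{02}$.

Assume that $ZV\neq0$ for a remaining component $j$, with argument $z$ and field $L=\C(z,\Phi_j)$. By~\eqref{eq:three}, the maps $Z_1,Z_2$ in one of the two orders give a nonzero composite $V/V_2\to V_2/V_1\to V_1$. Each $Z_i$ shifts generalized eigenvalues of $H$ by $\alpha_i(H)$. By the choice of $H$, these three spaces have composition factors whose forms $\mu,\mu',\mu''$ satisfy
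\begin{equation}\label{eq:roots}
\alpha_1+\alpha_2=\mu''-\mu,\qquad \alpha_1\in\{\mu'-\mu,\ \mu''-\mu'\}.
\end{equation}
These identities extend $\mathcal E$-linearly to the image of $\omega$. For $i=1,2$ write $\chi_0/\chi_i=h_i^\nu$, where
\begin{equation}\label{eq:h}
h_i=\frac{u^k}{(u-i)^{k-i}},\qquad \frac{h_i'}{h_i}=\frac{i(u-k)}{u(u-i)} .
\end{equation}
By Lemma~\ref{le:hyp}, $\mu''-\mu$ belongs to a power $\psi=z^a\in L$. For every derivation $\xi$,
\[
(\epsilon_0-\epsilon_i)(\omega(\xi))=\frac{\xi(h_i^\nu)}{h_i^\nu}-\nu\frac{\xi h_i}{h_i},\qquad
(\mu''-\mu)(\omega(\xi))=\frac{\xi\psi}{\psi}-a\frac{\xi z}{z}.
\]
Indeed, both hold for $\xi=D$, the first holds when $\xi u=0$, and the second holds when $\xi z=0$. The first identity in~\eqref{eq:roots} thus becomes a relation among K\"ahler differentials of $\mathcal E/\C$:
\[
d\log(h_2^\nu/\psi)-\nu\,d\log h_2+a\,d\log z=0 .
\]
If $\sum c_l\,d\log v_l=0$ with constants $c_l$ that are linearly independent over $\Q$, then every $v_l$ is constant~\cite{Ax}; this follows by taking residues along the divisors of a smooth projective model of $\mathcal E$. As $h_2$ is not constant, we get $a\in\Q+\Q\nu$. A second application, after clearing denominators, gives nonzero integers $e_1,e_2$ with
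\begin{equation}\label{eq:z}
z^{e_1}=\text{constant}\cdot h_2^{e_2}.
\end{equation}
So $z$ is algebraic over $\C(u)$, and $\xi u=0$ implies $\xi z=0$.

For an $\mathfrak s$-stable subspace $U\subseteq V$, a nonzero maximal minor $\psi_U\in L$ of $\Phi_j|_U$ satisfies $\xi\psi_U/\psi_U=\tr_U\omega_j(\xi)$ whenever $\xi z=0$. By the second part of~\eqref{eq:roots}, a product $\psi_1\in L$ of integer powers of such minors satisfies
\[
\xi\psi_1/\psi_1=e\,\xi(h_1^\nu)/h_1^\nu\qquad\text{whenever }\xi u=0,
\]
for some integer $e\geq1$. Hence $\psi_1=w\,h_1^{e\nu}$ with $w$ algebraic over $\C(u)$.

\emph{Step 5: singular points when $n=2$.} Let $\mathcal R$ be the compact Riemann surface of a finite Galois extension of $\C(z)$ that contains $u$ and $w$. On $\mathcal R$ consider the meromorphic differential
\[
\theta=e\nu\,d\log h_1+d\log w .
\]
Equation~\eqref{eq:hyp} is singular only at $0$, $\infty$ and at most one further point $z_*$. Let $\zeta\in\mathcal R$ lie over a nonsingular point. Continuing $\psi_1$ analytically, we see that near $\zeta$ the form $\theta$ is the logarithmic differential of a meromorphic function of $z$. This has two consequences.

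First, the residue of $\theta$ at $\zeta$ is an integer. Since $\nu\notin\Q$, the function $h_1$ has no pole at $\zeta$, so $u(\zeta)\neq1$.

Second, $\theta$ is invariant under each deck transformation $\gamma$ that fixes $\zeta$. Comparing residues shows that $(h_1\circ\gamma)/h_1$ has no zeros or poles, so $\gamma$ preserves $d\log h_1$. It preserves $d\log h_2$ by~\eqref{eq:z}. By~\eqref{eq:h} it then preserves their ratio $2(u-1)/(u-2)$, and hence $u$. Thus $u$ is a meromorphic function of $z$ near $\zeta$, and~\eqref{eq:z} gives
\[
e_2\,\frac{2(u-k)}{u(u-2)}\,\frac{du}{dz}=\frac{e_1}{z}.
\]
The right side is nonzero at $\zeta$, so $u(\zeta)\neq k$.

Points of $\mathcal R$ with $u=1$ or $u=k$ therefore lie over singular points. There $h_2$ is finite and nonzero, so they all lie over $z_*$. By~\eqref{eq:z}, $|h_2(1)|=|h_2(k)|$. This is false, since $|h_2(1)|=1$ and $h_2(k)=k^k/(k-2)^{k-2}>1$. Hence $Z=(E_{02},0,0,\dots)$, contradicting Step 2.
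\end{proof}

\subsection{Integer Degrees of Freedom}

We need two published estimates. First, let a polynomial and a polynomial vector field on $\C^M$ have degrees at most $\delta$, where $\delta\geq M$. On the trajectory through a point where the field is nonzero, the polynomial either vanishes identically or vanishes at that point to order at most $M(2M\delta)^{2M}$~\cite[Th.~3]{Gabrielov}. Second, the common zero set of any family of polynomials of degree at most $\Delta$ on $\C^M$ has at most $\Delta^M$ irreducible components~\cite{Heintz}.

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
It suffices to count the positive integers $\nu$ for which $W$ has a formula of length at most $s$. The \emph{shape} of a formula records its equations and, for each special function, the rank, number of variables, degree bound, and whether it is hypergeometric. It omits all complex constants. There are $\exp(O(s\log s))$ shapes, so we fix one.

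Take as coordinates $\nu$, the constants and coefficients of the formula, and the values of $u$, the $\phi_a$, the solution vectors $y^{(j)}$ and $Y_0,\dots,Y_n$. Their number is $M=O(s)$. Write the special function equations as $\phi_a=y_1^{(j)}$. Substituting $\partial_ly=A_ly/q$ makes the Jacobian $J$ of the formula, and its column $J_0$ of derivatives in $u$, rational in these coordinates. Let $\Omega$ be the Zariski open set where $\det J$, $Y_n$, the $u-i$, the values of all the $q$ and the denominators of the $p_i$ are nonzero.

Define a vector field on $\Omega$ that keeps the parameters fixed, has $u'=1$ and $\phi'=-J^{-1}J_0$, and moves $y^{(j)}$ and $Y$ according to~\eqref{eq:special} and~\eqref{eq:sys}. Clearing denominators gives a polynomial vector field of degree $s^{O(1)}$ with the same trajectories and no zero in $\Omega$. Let $\mathcal W\subseteq\Omega$ be the set of points at which
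\begin{enumerate}
\item the coefficients satisfy $dA=A\wedge A$ and, where the shape requires it, the linear conditions that define a hypergeometric companion system;
\item the equations of the formula and the equation $\phi_t=\sum p_iY_i$ hold along the local trajectory.
\end{enumerate}
A formula for $W$ of the given shape yields a point of $\mathcal W$. Conversely, given a point of $\mathcal W$, solve each system~\eqref{eq:special} with the initial value recorded in that point. By uniqueness for linear differential equations, these solutions agree with $y^{(j)}$ along the trajectory. We obtain a formula over $\mathcal C_r$ for a function~\eqref{eq:W}. By Proposition~\ref{pr:none}, the coordinate $\nu$ takes only algebraic values on $\mathcal W$.

By the first estimate, condition 2) is equivalent to the vanishing of the Lie derivatives of the equations up to order $\exp(O(s\log s))$. So $\mathcal W$ is cut out of $\Omega$ by polynomials of degree $\exp(O(s\log s))$. By the second estimate it has $\exp(O(s^2\log s))$ irreducible components. A nonconstant regular function on an irreducible variety omits only finitely many values, so $\nu$ is constant on each component. This proves~\eqref{eq:count}.

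Finally take $s=c\sqrt{\log N_0/\log\log N_0}$ with $c$ small. Then~\eqref{eq:count} shows that only $O(\sqrt{N_0})$ integers $N\leq N_0$ violate the stated lower bound.
\end{proof}

\subsection{Closed-form Coefficients and Sums of Powers}

\begin{proof}[Proof of Corollary~\ref{cor:coef}]
Suppose the assertion fails for infinitely many $N$. Put $z=x/(K-ix)$ in the $i$th sum of~\eqref{eq:wei}, with $m=3$. Apart from a power of $K-ix$, it splits into at most $b$ sums $\sum_{j=j_0}^{j_1}t_jz^j$. In each, $P(j+1)t_{j+1}=Q(j)t_j$ for $j_0\leq j<j_1$, with nonzero polynomials $P,Q$ of degree at most $b+1$. Such a sum is annihilated by
\[
(\vartheta-j_0)(\vartheta-j_1-1)P(\vartheta)-z(\vartheta+1-j_0)(\vartheta-j_1)Q(\vartheta),
\]
so it is hypergeometric of bounded cost. The PDF on $I_3$ then has bounded length over $\mathcal C_2$ for infinitely many $N$, contrary to Theorem~\ref{th:main}(b).
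\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sums}]
The derivatives $W,\dots,W^{(n)}$ are linear forms in $Y_0,\dots,Y_n$ over $\Q(u,\nu)$. We claim that their determinant is nonzero. Otherwise, for transcendental $\nu$, the functions $\sum p_iY_i$ formed from the columns of $\Phi_0$ would have zero Wronskian. The solutions with $\sum p_iY_i=0$ would then form a nonzero $\mathfrak b$-stable space, by Lemma~\ref{le:borel}(b). Such a space contains the first column of $\Phi_0$, whereas $p_0\chi_0\neq0$. Hence, for all large $N$, $Y_{n-1}$ is a combination of $W,\dots,W^{(n)}$ with rational coefficients of bounded degree.

Call a nonzero function \emph{simple} if its logarithmic derivative is rational, with degree bounded in terms of $K$ and $b$. By hypothesis $W$ is a sum of at most $\ell$ simple functions, and therefore so is $B=Y_{n-1}/\chi_{n-1}$. By~\eqref{eq:sys},
\[
B'=-\frac{k-n+1}{u-n+1}\,\frac{Y_n}{\chi_{n-1}},
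\]
which is simple. After removing linear dependences, $B=c_0+\sum_{j=1}^{\ell'}v_j$ with $1\leq\ell'\leq\ell$, where the $v_j$ are simple and the $v_j'$ are linearly independent. The ratios $v_j/B'$ solve the nonsingular system
\[
\sum_{j=1}^{\ell'}\frac{v_j^{(l)}}{v_j}\cdot\frac{v_j}{B'}=\frac{B^{(l)}}{B'},\qquad 1\leq l\leq\ell' .
\]
Each column, and the right side, can be put over a single denominator with all degrees $O(\ell)$. By Cramer's rule, $(B-c_0)/B'$ is rational of degree $O(\ell^2)$. So is $R=(B-c_0)\chi_{n-1}/Y_n$, which solves~\eqref{eq:R} with $i=n-1$. By Lemma~\ref{le:borel}(a) its degree is at least $\nu$. Thus $\ell\geq c\sqrt N$ for large $N$, and decreasing $c$ covers the other values.
\end{proof}

\section{Examples}\label{sec:ex}

For $K=2$, the recursion in Proposition~\ref{pr:rep} gives $p_1=((2\nu-1)u-4\nu)/(\nu u)$. Direct integration of the eigenvalue density gives the incomplete beta function
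\[
F_X(x)=\frac{\Gamma(N+\frac12)}{\Gamma(\frac32)\Gamma(N-1)}\int_0^{(x-1)^2}w^{1/2}(1-w)^{N-2}dw .
\]
As a check, this and~\eqref{eq:rep} both give $(x-1)^3$ for $N=2$, and both give $F_X(3/2)=17/64$ for $N=3$.

For $K=3$, let $\tau=3(x-1)/(3-x)$ and integrate over $w=(\lambda_2-\lambda_3)^2/(\lambda_2+\lambda_3)^2$. This gives
\[
f_X(x)=\frac{(3N-1)!\,x^{N-3}(3-x)^{2N+1}}{2^{2N+1}3^{3N-1}(N-1)!(N-2)!(N-3)!}\int_0^{\min(1,\tau^2)}w^{1/2}(\tau^2-w)^2(1-w)^{N-3}dw ,
\]
a combination of three incomplete beta functions for every $N$. By Theorem~\ref{th:main}, its antiderivative on $1<x<3/2$ has no formulas of bounded length over $\mathcal C_2$.

For $K=4$, the least $r$ for which $\mathcal C_r$ gives bounded length is as follows.
\begin{center}
\begin{tabular}{c|ccc}
 & $1<x<4/3$ & $4/3<x<2$ & $2<x<4$\\ \hline
PDF & 3 & 2 & 1\\
CDF & 4 & 3 & 2
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:conc}

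For each dimension and each polynomial piece of the white complex SLE distribution, we found the least rank of special functions that permits exact formulas of length independent of the sample size. Hypergeometric functions of higher order do not lower this threshold. Over $\mathcal C_2$, the growth of the expressions in~\cite{Wei} is thus unavoidable for the PDF when $K\geq4$ and for the CDF when $K\geq3$. The results concern exact formulas and do not restrict numerical approximation. The rank thresholds are sharp, but we do not claim that the growth rates are: gaps remain between our lower bounds and the $O(N)$ terms of the known expressions.

\begin{thebibliography}{99}
\bibitem{Johnson} D. E. Johnson and F. A. Graybill, ``An analysis of a two-way model with interaction and no replication,'' \emph{J. Amer. Statist. Assoc.}, vol. 67, 1972.
\bibitem{Besson} O. Besson and L. L. Scharf, ``CFAR matched direction detector,'' \emph{IEEE Trans. Signal Process.}, vol. 54, 2006.
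\bibitem{Bianchi} P. Bianchi, M. Debbah, M. Ma\"ida and J. Najim, ``Performance of statistical tests for single-source detection using random matrix theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{Wei} L. Wei, O. Tirkkonen, P. Dharmawansa and M. McKay, ``On the exact distribution of the scaled largest eigenvalue,'' \emph{Proc. IEEE ICC}, 2012, arXiv:1202.0754.
\bibitem{Khatri} C. G. Khatri, ``Distribution of the largest or the smallest characteristic root under null hypothesis concerning complex multivariate normal populations,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.
\bibitem{Davis72} A. W. Davis, ``On the ratios of the individual latent roots to the trace of a Wishart matrix,'' \emph{J. Multivariate Anal.}, vol. 2, 1972.
\bibitem{Kortun} A. Kortun, M. Sellathurai, T. Ratnarajah and C. Zhong, ``Distribution of the ratio of the largest eigenvalue to the trace of complex Wishart matrices,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
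\bibitem{FK19} P. J. Forrester and S. Kumar, ``Recursion scheme for the largest $\beta$-Wishart-Laguerre eigenvalue and Landauer conductance in quantum transport,'' arXiv:1906.12074.
\bibitem{Vivo} P. Vivo, ``Largest Schmidt eigenvalue of random pure states and conductance distribution in chaotic cavities,'' \emph{J. Stat. Mech.}, P01022, 2011.
\bibitem{Davis70} A. W. Davis, ``On the null distribution of the sum of the roots of a multivariate beta distribution,'' \emph{Ann. Math. Statist.}, vol. 41, 1970.
\bibitem{FK22} P. J. Forrester and S. Kumar, ``Differential recurrences for the distribution of the trace of the $\beta$-Jacobi ensemble,'' arXiv:2011.00787.
\bibitem{FJ} J. Fres\'an and P. Jossen, ``A non-hypergeometric E-function,'' \emph{Ann. of Math.}, vol. 194, 2021.
\bibitem{DR} T. Dreyfus and T. Rivoal, ``Representability of G-functions as rational functions in hypergeometric series,'' arXiv:2405.12568.
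\bibitem{FLQ} J. Fres\'an, Y. H. J. Lam and Y. Qin, ``On Siegel's problem and Dwork's conjecture for G-functions,'' arXiv:2502.02147.
\bibitem{Ax} J. Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol. 93, 1971.
\bibitem{BCFN} D. Bl\'azquez-Sanz, G. Casale, J. Freitag and J. Nagloo, ``A differential approach to Ax-Schanuel, I,'' arXiv:2102.03384.
\bibitem{Strassen} V. Strassen, ``Polynomials with rational coefficients which are hard to compute,'' \emph{SIAM J. Comput.}, vol. 3, 1974.
\bibitem{Gabrielov} A. Gabrielov, ``Multiplicity of a zero of an analytic function on a trajectory of a vector field,'' in \emph{The Arnoldfest}, Amer. Math. Soc., 1999, arXiv:math/9702229.
\bibitem{KKPS} N. Kayal, P. Koiran, T. Pecatte and C. Saha, ``Lower bounds for sums of powers of low degree univariates,'' \emph{Proc. ICALP}, 2015.
\bibitem{vdPS} M. van der Put and M. F. Singer, \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.
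\bibitem{Katz} N. M. Katz, \emph{Exponential Sums and Differential Equations}. Princeton Univ. Press, 1990.
\bibitem{Heintz} J. Heintz, ``Definability and fast quantifier elimination in algebraically closed fields,'' \emph{Theoret. Comput. Sci.}, vol. 24, 1983.
\end{thebibliography}

\end{document}
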